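# The Bias Trick Is the Optimal Pointwise Way to Center Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias trick turns centered Robust Principal Component Analysis (RPCA) into uncentered RPCA by appending a large constant to each data point. We ask whether another transformation of the points can do better. We show that every continuous transformation with a finite approximation ratio is the bias trick up to a linear map and weights, and that none is exact. For data in a ball we find the best possible tradeoff between accuracy and the angular spread of the transformed points. The bias trick attains it.

## 1 Introduction

Principal Component Analysis fits a low-dimensional subspace to data, and outlier based RPCA may discard a given number of points before fitting. The subspace is linear in the uncentered problem and affine in the centered problem. Subtracting the mean does not reduce one to the other, since the relevant mean depends on which points are discarded.

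Some methods estimate the center inside the algorithm (Hubert, Rousseeuw, and Vanden Branden 2005). Others shift the data by means of small samples and solve uncentered problems (Deshpande and Pratap 2020). The bias trick (He, Wan, and Schweitzer 2020; Wan, He, and Schweitzer 2024) replaces each point $x$ by $(x,b)$ and calls an uncentered algorithm once, with the rank increased by one. The same map was used for coresets by Maalouf, Statman, and Feldman (2019), who bound its effect on distances to subspaces.

The trick is approximate, and it gains accuracy by making the data vectors nearly parallel. One might hope to avoid either drawback with a nonlinear map, a kernel, or a larger rank. The work above analyzes one particular map, and we know of no lower bound that applies to all maps.

We prove such bounds. If a continuous map sends a ball into a cone of half-angle $\theta$ and into no narrower cone, its worst-case ratio for squared error is at least $1/\cos^2\theta$. This is exactly the ratio of the bias trick. The bound assumes only that the selected outliers are good, and it holds even when a single outlier is removed. A second bound covers arbitrary maps that must also reproduce the value of the error.

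The geometry comes from cartography. After normalization the bias trick is the inverse of the gnomonic projection, and it is classical that no planar map of a spherical region preserves both geodesics and angles. Theorem 2 is an extremal statement in the spirit of Milnor (1969), who found the map of a spherical cap with the least distortion of distances.

## 2 Pointwise Tricks

The data is a list $X$ of $n$ points, possibly with repetitions, from a convex set $K\subseteq\mathbb R^m$ with nonempty interior. We discard $q$ points and keep $h=n-q$. A *$k$-flat* is an affine subspace of dimension $k$. Throughout,

$$1\le k<m,\qquad q\ge1,\qquad h\ge k+2 .$$

If $k\ge m$, $q=0$, or $h\le k+1$, selecting the outliers is trivial. Fix $p>0$; standard PCA has $p=2$. The centered error of a list $S$ is

$$f(S)=\min_{k\text{-flats }F}\ \sum_{x\in S}\operatorname{dist}(x,F)^p .$$

Centered RPCA minimizes $f$ over the sublists of $X$ of length $h$.

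A *trick* consists of a continuous map $\varphi$ from $K$ to a real Hilbert space $H$, and a rank $r\ge1$. It may depend on $K,n,q,k,p$, but not on $X$. It is used as follows:

1. Replace each point $x$ by $\varphi(x)$.
2. Use an optimal uncentered RPCA algorithm to find a sublist $\hat S$ of length $h$ that minimizes
$$g(S)=\inf_{\dim W\le r}\ \sum_{x\in S}\operatorname{dist}(\varphi(x),W)^p ,$$
where $W$ ranges over linear subspaces of $H$.
3. Declare the other $q$ points to be the outliers.

The *ratio* of the trick is the least $\rho\ge1$ such that $f(\hat S)\le\rho\min_S f(S)$ for every $X\in K^n$ and every minimizer $\hat S$. If there is no such number, $\rho=\infty$. The *aperture* $\theta$ is the smallest half-angle of a circular cone with apex $0$ that contains $\varphi(K)$.

The bias trick has $\varphi(x)=(x,b)$ with $b>0$, and $r=k+1$. On the ball $\|x\|\le R$ its aperture is $\arctan(R/b)$. The definition also includes the feature map of every continuous positive semidefinite kernel. It does not include reductions that inspect the whole data set, add points, or call the algorithm several times.

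## 3 Optimality of the Bias Trick

The proofs of the three theorems are in the Appendix. Write $\tilde x=(x,1)$.

**Theorem 1.** If a trick has finite ratio, then $r=k+1$ and

$$\varphi(x)=w(x)\,A\tilde x, \tag{1}$$

where $A:\mathbb R^{m+1}\to H$ is linear and injective, and $w$ is a positive continuous function. Conversely, if $K$ is compact, every such trick has finite ratio.

**Theorem 2.** Consider a trick with finite ratio $\rho$.

*Part 1.* The set $K$ is bounded and $\rho>1$. If $\gamma$ is the angle between any two vectors of $\varphi(K)$, then $\rho\ge\sec^{p/2}(\gamma/2)$.

*Part 2.* If $K$ is the ball $\|x\|\le R$, then

$$\rho\ \ge\ \sec^p\theta .$$

The bias trick attains equality, with $\rho=(1+R^2/b^2)^{p/2}$. Every trick that attains equality has the form $\varphi(x)=w(x)\,U(x,b)$ for some $b>0$, positive function $w$, and linear isometry $U$.

The next theorem concerns the reported error rather than the selected outliers. It does not assume continuity.

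**Theorem 3.** Let $p=2$. There are $k+2$ points $a_j$ in the unit ball, a finite family of lists of these points, and constants $c,\delta_0>0$ depending only on $k$, with the following property. Let $\varphi$ be any map from these points to a Hilbert space, let $r\ge 1$, and let $0<\delta<\delta_0$. If $|f(S)-g(S)|\le\delta|S|$ for each list $S$ in the family, then

$$\|\varphi(a_j)\|^2\ \ge\ c/\delta\qquad\text{for every } j .$$

By Lemma 1 below, the bias trick has this accuracy on all lists in the unit ball when $1+b^2=1/\delta$. Its rate $1/b^2$ is therefore optimal up to a constant depending on $k$.

## 4 Examples

In this section $p=2$.

**Choosing the bias.** He, Wan, and Schweitzer take $b\ge\frac{\sqrt{1-\epsilon^2}}{\epsilon}\|\mu\|$, where $\mu$ is the data mean. This alone gives no guarantee for RPCA. When $\mu=0$ it permits $b=0$, and if $m=k+1$ every sublist then has $g=0$. With the radius $R$ in place of $\|\mu\|$, equality in their formula gives a ratio of exactly $1/(1-\epsilon^2)$. For instance, $b=5R$ gives $1.04$.

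**Four points.** Let $m=2$ and $k=q=1$. Take $0<\|z\|<R$, and orthonormal vectors $e_1,e_2$ with $e_2$ parallel to $z$. Consider

$$z,\qquad z+te_1,\qquad z+te_2,\qquad z+t\eta(e_1+\lambda e_2),$$

with $\eta$ small and then $t$ small. Discarding the second point leaves an error of about $t^2\eta^2/2$. Discarding the third leaves about $\lambda^2$ times as much. In the limit the bias trick preserves the first error and divides the second by $1+\|z\|^2/b^2$. So it discards the wrong point when $1<\lambda^2<1+\|z\|^2/b^2$. Lemma 4 extends this example to every trick.

**Inexact algorithms.** On a ball, a trick with ratio at most $1+\delta$ has $\tan^2\theta\le\delta$. Every transformed data matrix $Y$ is then within squared distance $\delta\|Y\|_F^2$ of a rank one matrix. An uncentered algorithm that is allowed this much additive error may return any outliers at all. No choice of map avoids this.

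**Rank zero.** The assumption $k\ge1$ is needed. For $k=0$ and $h=2$ we have $f(x,y)=\|x-y\|^2/2$. The Gaussian kernel with $r=1$ gives $g(x,y)=1-e^{-\|x-y\|^2}$, so it is an exact trick on all of $\mathbb R^m$. For $k\ge1$ its ratio is infinite for every $r$, by Theorem 1.

## Appendix: optimality of the bias trick

We use the local form of the fundamental theorem of projective geometry.

**Theorem (see Shiffman 1995).** Let $m\ge2$, and let $\Omega$ be a connected open subset of the real projective space $\mathbb{RP}^m$. Suppose that $\psi:\Omega\to\mathbb{RP}^m$ is continuous and injective, and that $\psi(\Omega\cap\ell)$ lies in a line for every line $\ell$. Then $\psi$ is induced by an invertible linear map of $\mathbb R^{m+1}$.

### Notation

A *sublist* of the data always has length $h$. We write $LS$ and $z+tS$ for lists transformed point by point. Three elementary facts are used without comment.

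- The errors $f$ and $g$ of a trick are continuous, because distance to a set is 1-Lipschitz.
- We have $f(S)=0$ exactly when $S$ lies in a $k$-flat, and $g(S)=0$ exactly when $\varphi(S)$ spans at most $r$ dimensions.
- If $\varphi(S)$ lies in a closed subspace, we may take $W$ inside that subspace, by projecting $W$ onto it.

The first lemma is a sharp counterpart of the estimates of Maalouf, Statman, and Feldman.

**Lemma 1.** Suppose that the points of $S$ have norm at most $R$, and let $\tan\theta=R/b$. The bias trick satisfies

$$\cos^p\theta\; f(S)\le g(S)\le f(S).$$

In particular, its ratio on the ball $\|x\|\le R$ is at most $\sec^p\theta$.

**Proof:** For the upper bound, let $W$ be the span of $F\times\{b\}$, where $F$ is a best flat.

For the lower bound, let $W\subset\mathbb R^{m+1}$ have dimension $k+1$. It contains $V\times\{0\}$ for some $k$-dimensional subspace $V\subset\mathbb R^m$. It is spanned by this subspace and a vector $(u\sin\alpha,\cos\alpha)$, where $u\perp V$ is a unit vector and $0\le\alpha\le\pi/2$. Put $t=\langle u,x\rangle$, and let $x_\perp$ be the component of $x$ orthogonal to $V$ and $u$. Then

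$$\operatorname{dist}((x,b),W)^2=\|x_\perp\|^2+(b\sin\alpha-t\cos\alpha)^2,$$

$$\operatorname{dist}(x,V+su)^2=\|x_\perp\|^2+(t-s)^2 .$$

It suffices to find $s$ such that

$$|t-s|\cos\theta\le|b\sin\alpha-t\cos\alpha|\qquad\text{for all }|t|\le R .$$

If $\alpha\le\theta$, take $s=b\tan\alpha$. If $\alpha>\theta$, the affine function $b\sin\alpha-t\cos\alpha$ is nonnegative on $[-R,R]$. Its endpoint values add up to $2b\sin\alpha\ge2R\cos\theta$. Hence some $s\in[-R,R]$ satisfies the inequality at both endpoints, and convexity gives it in between. ∎

**Lemma 2.** If a trick has finite ratio and $S\in K^h$ lies in a $k$-flat, then $g(S)=0$.

**Proof:** We first show that replacing one point of $S$ by any $y\in K$ cannot decrease $g$. By continuity we may contract $S$ and $y$ slightly toward an interior point of $K$. We may then perturb $S$ within its flat so that any $k+1$ of its points are affinely independent.

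Choose $y_1,\dots,y_q$ near $y$ in turn, each outside the affine hull of every $k+1$ earlier points, including those of $S$. This is possible because $k<m$. Among the resulting $n$ points, any $k+2$ that include some $y_i$ are affinely independent. Thus $S$ is the only sublist with $f=0$. Since the ratio is finite, $S$ minimizes $g$. In particular, replacing one of its points by $y_1$ does not decrease $g$. Let $y_1\to y$.

Now write $S=(x_1,\dots,x_h)$ and replace $x_2,\dots,x_h$ by $x_1$, one at a time. All these lists lie in the same flat, so $g(S)\le g(x_1,\dots,x_1)=0$. ∎

**Lemma 3.** If a trick has finite ratio, then $r=k+1$, and any $k+2$ affinely independent points have linearly independent images. If $x\in K$ is on the line through distinct points $a_0,a_1\in K$, then $\varphi(x)\in\operatorname{span}(\varphi(a_0),\varphi(a_1))$.

**Proof:** Let $a_0,\dots,a_{k+1}\in K$ be affinely independent. Form a data set of $n$ points by repeating $a_0$. A sublist that omits $a_{k+1}$ has $f=0$. A sublist containing all the $a_i$ has $f>0$, so it does not minimize $g$, and hence has $g>0$. The $k+2$ images therefore span more than $r$ dimensions.

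By Lemma 2, any $k+1$ of the images span at most $r$ dimensions. So no image is in the span of the others. They are independent, and $k+1\le r<k+2$.

For the last claim, extend $a_0,a_1$ to such a set. For each $j\ge2$, the point $x$ and the $a_i$ with $i\ne j$ are $k+2\le h$ points of a $k$-flat. Lemma 2 gives $\varphi(x)\in\operatorname{span}\{\varphi(a_i):i\ne j\}$. Intersect these spans over $j=2,\dots,k+1$. ∎

**Proof of Theorem 1:** Take an $m$-dimensional simplex in $K$, and let $H_0$ be the span of the images of its vertices. By Lemma 3, if two distinct points map into $H_0$, so does every point of $K$ on their line. Hence the simplex maps into $H_0$, and then so does all of $K$.

Embed $H_0$ linearly in $\mathbb R^{m+1}$. By Lemma 3, the map $x\mapsto\operatorname{span}\varphi(x)$ into $\mathbb{RP}^m$ is well defined, continuous and injective, and it takes lines into lines. The projective theorem gives (1) on the interior of $K$, and continuity extends it to $K$. The factor $w$ is continuous and never zero. Changing the sign of $A$ if needed makes it positive.

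Conversely, if $K$ is compact, then $w$ and $A$ change the errors of the bias trick with $b=1$ by bounded factors. By Lemma 1 the ratio is finite. ∎

### Local distortion

For a map of the form (1) and $z\in\mathbb R^m$, let $L_zv$ be the component of $A(v,0)$ orthogonal to $A\tilde z$. The linear map $L_z$ is injective and depends continuously on $z$. Let $\kappa(z)$ be the ratio of its largest singular value to its smallest.

**Lemma 4.** A trick with finite ratio satisfies $\rho\ge\kappa(z)^p$ for every $z\in K$.

**Proof:** We may assume that $z$ is interior and $\kappa(z)>1$. Write $L=L_z$.

*Step 1: near $z$ the trick acts as $L$.* We claim that for each list $S$ in $\mathbb R^m$,

$$\lim_{t\downarrow0}\ t^{-p}g(z+tS)=w(z)^pf(LS). \tag{2}$$

Write $A(x,0)=\alpha(x)A\tilde z+Lx$. Then

$$\varphi(z+tx)=w(z+tx)\,(1+t\alpha(x))\left(A\tilde z+\frac{tLx}{1+t\alpha(x)}\right).$$

The scalar factor tends to $w(z)$. The vectors in parentheses are the result of the bias trick, with the fixed bias $\|A\tilde z\|$, applied to points of norm $O(t)$. Lemma 1 and the continuity of $f$ give (2).

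*Step 2: the error of a nearly flat list.* Let $T$ be a set of $k$ linearly independent vectors, let $v\in\mathbb R^m$, and put $j=h-k-1\ge1$. Let $S_T$ consist of $T$, the point $\eta v$, and $j$ copies of $0$. We claim that

$$\lim_{\eta\downarrow0}\ \eta^{-p}f(S_T)=c_*\operatorname{dist}(v,\operatorname{span}T)^p, \tag{3}$$

where $c_*=\min_s\,(j|s|^p+|1-s|^p)>0$.

Distance to a flat has the form $\|Qx-a\|$, where $Q$ projects onto the orthogonal complement of the flat's direction. If a $k$-flat passes within $O(\eta)$ of $0$ and of each point of $T$, its direction tends to $\operatorname{span}T$. Hence $\|Qv\|\to\operatorname{dist}(v,\operatorname{span}T)$.

For the minimizing $s$, the flat through $T$ and $s\eta v$ has error $c_*\eta^p\|Qv\|^p$. This gives the upper bound in (3). It also shows that a best flat passes within $O(\eta)$ of all the points. The error of a best flat is at least

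$$j\|a\|^p+\|\eta Qv-a\|^p\ \ge\ c_*\eta^p\|Qv\|^p,$$

as we see by projecting $a$ onto the span of $Qv$. This gives the lower bound.

*Step 3: the data.* Let $e_1,\dots,e_m$ be orthonormal right singular vectors of $L$. Order them so that $e_1$ has the largest singular value $s_1$ and $e_2$ has the smallest, $s_2$. Fix $1<\lambda<\lambda'<s_1/s_2$. Put

$$E=\{e_3,\dots,e_{k+1}\},\qquad v_0=\sum_{e\in E}e,\qquad v=Mv_0+e_1+\lambda'e_2 ,$$

where $M$ is chosen below. If $k=1$, then $E$ is empty and $v_0=0$. Define

$$d(T)=\operatorname{dist}(v,\operatorname{span}T),\qquad d_L(T)=\operatorname{dist}(Lv,\operatorname{span}LT).$$

When $T\supseteq E$ these do not depend on $M$. For $T=E\cup\{e_2\}$ we have $d=1$ and $d_L=s_1$. For $T=E\cup\{e_1\}$ we have $d=\lambda'$ and $d_L=\lambda's_2<s_1$.

The *far points* are $e_1,\dots,e_{k+1}$ and $q-1$ additional points $u$. Each $u$ is chosen so close to $e_1$ that $d(E\cup\{u\})>\lambda$. We also require:

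- Any $k+2$ points among $0$ and the far points are affinely independent.
- If $v_0$ is in the span of a set of at most $k$ far points, that set contains $E$.

Both conditions hold for $e_1,\dots,e_{k+1}$. They persist if each new point avoids the affine hull of every $k+1$ earlier points (including $0$), and the span of $v_0$ with every $k-1$ earlier far points. These are finitely many proper flats, so they can be avoided.

By the second condition we can fix $M$ so that $d_L(T)>s_1$ for every set $T$ of $k$ far points that does not contain $E$. Every minimizer of $d_L$ is then $E\cup\{u\}$, where $u$ is $e_1$ or an additional point. In particular it has $d>\lambda$.

Let $X_\eta$ consist of the $k+q$ far points, the point $\eta v$, and $h-k-1$ copies of $0$. It has $n$ points.

*Step 4: the wrong outliers are selected.* A sublist of $X_\eta$ contains at least $k$ far points. If it contains more, then $k+2$ of its points converge to affinely independent points as $\eta\to0$. Both $f(S)$ and $f(LS)$ then stay bounded away from zero.

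The remaining sublists are the lists $S_T$, and (3) applies to both $S_T$ and $LS_T$. So for a small fixed $\eta$, every minimizer $\hat S$ of $f(LS)$ has

$$f(\hat S)>\lambda^pf(S_{E\cup\{e_2\}}).$$

For small $t$ the data $z+tX_\eta$ lies in $K$. There are finitely many sublists, so by (2) each minimizer of $g$ comes from such an $\hat S$ once $t$ is small enough. Since $f(z+tS)=t^pf(S)$, we get $\rho\ge\lambda^p$. Let $\lambda\to\kappa(z)$. ∎

**Proof of Theorem 2, Part 1:** Let $x\ne y$ be points of $K$, and let $\gamma$ be the angle between their images. Since $A$ is injective, $0<\gamma<\pi$. Take orthonormal $e,v\in\mathbb R^m$ with $e$ parallel to $y-x$. Writing $\operatorname{vol}$ for the volume of a parallelepiped, we have

$$\|L_ze\|=\frac{\operatorname{vol}(A(e,0),A\tilde z)}{\|A\tilde z\|},\qquad
\operatorname{vol}(L_ze,L_zv)=\frac{\operatorname{vol}(A(e,0),A(v,0),A\tilde z)}{\|A\tilde z\|}.$$

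Both numerators are constant for $z$ on the segment $[x,y]$. So for some constant $C$,

$$\frac{C}{\|A\tilde z\|}=\frac{\|L_ze\|^2}{\operatorname{vol}(L_ze,L_zv)}=\frac{\|L_ze\|}{\operatorname{dist}(L_zv,\operatorname{span}L_ze)} .$$

The last quotient is between $1/\kappa(z)$ and $\kappa(z)$. Lemma 4 gives

$$\rho^{2/p}\ \ge\ \frac{\max_{z\in[x,y]}\|A\tilde z\|}{\min_{z\in[x,y]}\|A\tilde z\|}. \tag{4}$$

Fixing $x$, we see that $\|A\tilde y\|$ is bounded on $K$. Thus $K$ is bounded.

On the segment, $\|A\tilde z\|$ is proportional to $\sec\alpha$, where $\alpha$ is the angle from the point of its line nearest to $0$. This angle ranges over an interval of length $\gamma$ in $(-\pi/2,\pi/2)$. Up to a change of sign, the interval contains $[\alpha_0,\alpha_0+\gamma/2]$ for some $\alpha_0\ge0$. Since $\cos(\alpha_0+\gamma/2)\le\cos\alpha_0\cos(\gamma/2)$, the right side of (4) is at least $\sec(\gamma/2)>1$. ∎

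**Proof of Theorem 2, Part 2:** Rescale so that $R=1$. We will find a boundary point $\xi$ with $\kappa(\xi)\ge\sec\theta$.

On $\mathbb R^{m+1}$ define the bilinear form $J((x,t),(x',t'))=\langle x,x'\rangle-tt'$. Diagonalize it together with the positive definite form $\|Ay\|^2$. This gives a $J$-orthogonal basis $c_0,\dots,c_m$ with $J(c_0,c_0)=-1$ and $J(c_j,c_j)=1$ for $j\ge1$, such that the vectors $Ac_j$ are orthogonal. Put $\sigma_j=\|Ac_j\|$, with $\sigma_1\ge\dots\ge\sigma_m$.

Let $\tau_j$ be the last coordinate of $c_j$. Expanding $(0,1)$ in this basis gives

$$\tau_0^2=1+\tau_1^2+\dots+\tau_m^2. \tag{5}$$

Choose the sign of $c_0$ so that $\tau_0>0$. If $\|x\|\le1$, then $\tilde x=\sum_j t_jc_j$ with $t_0>0$ and $t_0^2\ge\sum_{j\ge1}t_j^2$. Measuring angles from $Ac_0$ gives

$$\tan\theta\le\sigma_1/\sigma_0. \tag{6}$$

For a linear functional $\ell$ on $\mathbb R^{m+1}$ put

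$$\|\ell\|_A=\max_{y\ne0}\frac{\ell(y)}{\|Ay\|}=\Big(\sum_{j=0}^m\frac{\ell(c_j)^2}{\sigma_j^2}\Big)^{1/2}.$$

Suppose that $\ell(\tilde\xi)=0$ and that $\ell(v,0)=\langle u,v\rangle$ for a unit vector $u$. Then $\|\ell\|_A=\max_{v\ne0}\langle u,v\rangle/\|L_\xi v\|$. This lies between the reciprocals of the extreme singular values of $L_\xi$. So any two such functionals satisfy $\kappa(\xi)\ge\|\ell\|_A/\|\ell'\|_A$.

Let $\zeta=(\tau_2^2+\dots+\tau_m^2)^{1/2}$, which is less than $\tau_0$. Choose a unit vector $(\beta_2,\dots,\beta_m)$ with $\sum_{j\ge2}\beta_j\tau_j=-\zeta$. The vector

$$\tilde\xi=\frac{c_0+\sum_{j\ge2}\beta_jc_j}{\tau_0-\zeta}$$

has last coordinate $1$ and satisfies $J(\tilde\xi,\tilde\xi)=0$. It therefore defines a point $\xi$ with $\|\xi\|=1$. Take

$$\ell=J(\tilde\xi,\cdot),\qquad \ell'=\frac{J(c_1,\cdot)}{\sqrt{1+\tau_1^2}} .$$

Both vanish at $\tilde\xi$, and both have norm one on $\mathbb R^m\times\{0\}$. By (5), $1+\tau_1^2=\tau_0^2-\zeta^2$. Lemma 4 and (6) now give

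$$\rho^{2/p}\ \ge\ \frac{\|\ell\|_A^2}{\|\ell'\|_A^2}
=\frac{\tau_0+\zeta}{\tau_0-\zeta}\Big(\frac{\sigma_1^2}{\sigma_0^2}+\sum_{j\ge2}\beta_j^2\frac{\sigma_1^2}{\sigma_j^2}\Big)
\ \ge\ \frac{\sigma_1^2}{\sigma_0^2}+1\ \ge\ \sec^2\theta. \tag{7}$$

Lemma 1 gives the reverse inequality for the bias trick.

Suppose that $\rho=\sec^p\theta$. Then (7) forces $\zeta=0$. Every unit vector $\beta$ is then allowed, which forces $\sigma_1=\dots=\sigma_m$. We may therefore exchange $c_1$ and $c_2$ and repeat the argument, obtaining $\tau_1=0$ as well. Thus $c_0=(0,1)$, and $c_1,\dots,c_m$ is an orthonormal basis of $\mathbb R^m\times\{0\}$. With $b=\sigma_0/\sigma_1$ we have $\|A(x,t)\|^2=\sigma_1^2(\|x\|^2+b^2t^2)$. Absorbing $\sigma_1$ into $w$ gives the stated form. ∎

### Maps that reproduce the error

**Proof of Theorem 3:** Put $N=k+2$. Let $a_0,\dots,a_{k+1}$ be the vertices of a regular simplex with edge $\sqrt2$, centered at $0$. It lies in the unit ball. To compute $f$ we may identify the vertices with the standard basis of $\mathbb R^N$. Let $\Gamma$ be the Gram matrix of their images. Below, $C_1$ and $C_2$ depend only on $k$, and $\delta$ is sufficiently small in terms of $k$.

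*Step 1: the rank.* Include in the family the list of all $N$ vertices, which has $f=1$. Include also the $N$ lists that omit one vertex, which have $f=0$.

For a positive semidefinite matrix $G$, let $t_r(G)$ be the sum of its eigenvalues after the largest $r$. Let $E_i(G)$ be the sum of its principal minors of order $i$, which is the $i$th elementary symmetric function of its eigenvalues. Expanding the product shows that $E_{r+1}(G)\le t_r(G)E_r(G)$.

By hypothesis $t_r(\Gamma)\ge1-N\delta>0$, so $r\le k+1$. Also $t_r(\Gamma_{-j})\le N\delta$, where $\Gamma_{-j}$ omits row and column $j$. Suppose that $r\le k$, and let $P>0$ be the product of the $r$ largest eigenvalues of $\Gamma$. Every principal minor of order $r+1$ occurs in some $\Gamma_{-j}$. Hence

$$P\,t_r(\Gamma)\le E_{r+1}(\Gamma)\le\sum_jE_{r+1}(\Gamma_{-j})\le N^2\delta\,E_r(\Gamma)\le N^22^N\delta P .$$

This is impossible for small $\delta$. So $r=k+1$.

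*Step 2: more lists.* Consider the finite grid

$$\mathcal G=\Big\{u\in\mathbb R^N:\ u_1,\dots,u_{k+1}\in\{2,3,4\},\ \ \sum_{j=0}^{k+1}u_j=0\Big\}.$$

For $u\in\mathcal G$ put $\pi_j=\lambda u_j/(u_j-1)$, with $\lambda>0$ chosen so that $\sum_j\pi_j=1$. These numbers are positive and rational. Include in the family a list $S_u$ in which $a_j$ has relative frequency $\pi_j$.

Its covariance matrix is $\operatorname{diag}(\pi)-\pi\pi^T$, which has rank $k+1$. From $(\pi_j-\lambda)u_j=\pi_j$ and $\sum_j u_j=0$, we see that $u$ is an eigenvector with eigenvalue $\lambda$. Moreover $\pi_0<\lambda<\pi_j$ for $j\ge1$. By interlacing, $\lambda$ is the smallest positive eigenvalue. Thus $f(S_u)/|S_u|=\lambda$.

Since $r=N-1$, the number $\lambda'=g(S_u)/|S_u|$ is the smallest eigenvalue of $\operatorname{diag}(\pi)\Gamma$. By hypothesis $|\lambda'-\lambda|\le\delta$. Put $u'_j=\pi_j/(\pi_j-\lambda')$, so that $u'=u+O(\delta)$. The matrix

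$$\Gamma-\lambda'\operatorname{diag}(\pi)^{-1}=\Gamma-I+\operatorname{diag}(u')^{-1}$$

is singular. Therefore $u'$ is a zero of the polynomial

$$D(y)=\det\big(I+\operatorname{diag}(y)(\Gamma-I)\big).$$

*Step 3: the coefficients.* The polynomial $D$ has degree at most one in each variable. On the space of such polynomials, let $\|\cdot\|$ be the largest absolute value of a coefficient. Step 2 gives

$$|D(u)|=|D(u)-D(u')|\le C_1\delta\|D\|\qquad\text{for all } u\in\mathcal G.$$

Consider a polynomial in this space that vanishes on $\mathcal G$. Substituting $y_0=-\sum_{j\ge1}y_j$ gives a polynomial of degree at most two in each variable. It vanishes on $\{2,3,4\}^{k+1}$, so it is zero. The original polynomial is therefore divisible by $\sum_jy_j$. Comparing degrees in each variable shows that the quotient is constant.

Evaluation on $\mathcal G$ is thus a linear map on a finite-dimensional space, with kernel spanned by $\sum_jy_j$. It follows that for some real $\beta$,

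$$\Big\|D-\beta\sum_jy_j\Big\|\le C_2\delta\|D\| .$$

The constant term of $D$ is $1$, so $\|D\|\ge1/(C_2\delta)$. Also $|\beta|\ge(1-C_2\delta)\|D\|$. The coefficient of $y_j$ in $D$ is $\Gamma_{jj}-1$, and hence

$$|\Gamma_{jj}-1|\ \ge\ (1-2C_2\delta)\|D\|\ \ge\ \frac{1-2C_2\delta}{C_2\delta}.$$

Since $\Gamma_{jj}=\|\varphi(a_j)\|^2\ge0$, we get $\|\varphi(a_j)\|^2\ge1/(2C_2\delta)$ for small $\delta$. ∎
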